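# Dynamic Unbalanced Optimal Transport on a Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced optimal transport can charge a penalty for unmatched mass, as in the Kantorovich Rubinstein distance, or prescribe how much mass must move, as in optimal partial transport. The two forms are equivalent by Lagrangian duality, and on a tree both can be computed in quasi-linear time. We ask whether this computation must be repeated when one input number changes, and we find that the answer separates them. The penalized form, with arbitrary node-dependent penalties, can be maintained exactly in $\tilde O(n^{2/3})$ deterministic worst-case time per update. Optimal partial transport requires $n^{1-o(1)}$ time per update under the strong exponential time hypothesis. This holds after any polynomial preprocessing, and even if only the mass at one fixed node ever changes.

## 1 Introduction

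Optimal transport (OT) compares measures of equal total mass. When the totals differ, or when some mass is noise, part of the mass must stay behind. The Kantorovich Rubinstein (KR) distance charges a price $\lambda$ per unit left behind, whereas optimal partial transport (OPT) moves exactly $\kappa$ units. Since $2\lambda$ is the Lagrange multiplier of the constraint on $\kappa$ [2], the two are commonly treated as one problem.

Sato, Yamada and Kashima [1] introduced the generalized Kantorovich Rubinstein (GKR) distance, in which each point has its own prices. They showed that KR and OPT are both hard in high-dimensional Euclidean space under the strong exponential time hypothesis (SETH). They also computed GKR on an $n$-node tree in $O(n\log^2 n)$ time.

The measures in their experiments are histograms of crimes and taxi trips, and such histograms are revised one bin at a time. Can the distance be updated faster than it can be recomputed? Their dynamic program does not settle this, because one change can alter linearly many segments of the function stored at the root.

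We show that the answer is yes for GKR and, under SETH, no for OPT. Duality does not transfer the algorithm: searching for the multiplier changes the price at all nodes at once, and we prove that this operation is hard.

Our contributions are the following. **Hardness result:** Under SETH, recomputation is optimal for dynamic OPT on a tree, up to a factor $n^{o(1)}$. The same holds for evaluating KR at many values of $\lambda$. **Efficient algorithm:** GKR on a tree can be maintained exactly under arbitrary changes of single masses, prices and edge lengths in $\tilde O(n^{2/3})$ time per change.

## 2 Related Work

The closest work is [1]. Its algorithm evaluates nested sums and min-sum convolutions of convex piecewise linear functions, a task also solved by Tseng and Luo [3]. We use it as a subroutine.

Xu and Ding [4] study dynamic OT with general costs. Their update consists of simplex pivots, each taking expected linear time. Almost-linear total time is known for threshold and approximate versions of minimum cost flow under monotone updates; see [5] and its references. These methods do not give exact values under arbitrary updates. To our knowledge, nothing polynomially faster than recomputation was known for exact dynamic GKR on a tree.

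The profile $\kappa\mapsto\mathrm{OPT}_\kappa$ was studied by Phatak et al. [6]. For unit masses on a line it can be tabulated in quasi-linear time [7, 8], after which queries are immediate. Angrick et al. [8] also give a conditional lower bound for the bottleneck cost. Our lower bound concerns the ordinary linear cost with weighted points, and it allows any polynomial preprocessing.

Several ingredients come from elsewhere. The tree partition follows Frederickson [9]. Lemma 9 specializes standard properties of $L^\natural$-convex functions [10]. Repeatedly solving a coarse residual problem is iterative refinement, as in Adil et al. [11]. Dong et al. [12] minimize sums of low-dimensional convex functions with a nearly linear number of oracle calls. We need nearly linear *time*, and obtain it for our functions by a different argument. The hardness gadget draws on Carstensen's recursive construction for parametric shortest paths [13] and on composition of sawtooth maps [14]. Absorbing preprocessing by using small subinstances is standard [15].

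**Limitations of the results:** Inputs are integers, and the topology of the tree is fixed. The hardness result concerns exact values on general trees and says nothing about paths or quadtrees. For GKR, a gap remains between the exponents $1/2$ and $2/3$. The results are asymptotic, and we report no experiments.

## 3 Background

**Notations.** Let $\mathcal T=(V,E,w)$ be a tree with $n\ge2$ nodes and path distance $d_{\mathcal T}$. The masses $a_v,b_v$, prices $\lambda_d(v),\lambda_c(v)$ and lengths $w(e)$ are integers in $[0,U]$. Machine words have $\Theta(\log(nU))$ bits, and $\tilde O$ hides powers of $\log(nU)$. We write $[x]_+=\max(x,0)$. A vector $f\in\mathbb R^V$ is *Lipschitz* if $|f_u-f_v|\le w(uv)$ on every edge. *Clipping* $f$ to an interval replaces each entry by the nearest point of that interval.

**Unbalanced optimal transport.** A sub-coupling is a matrix $\pi\ge0$ with marginals $a'\le a$ and $b'\le b$. Define

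$$\mathrm{GKR}(a,b)=\min_\pi\ \langle d_{\mathcal T},\pi\rangle+\langle\lambda_d,a-a'\rangle+\langle\lambda_c,b-b'\rangle .$$

$\mathrm{KR}_\lambda$ is the case $\lambda_d\equiv\lambda_c\equiv\lambda$. For $0\le\kappa\le\kappa_0:=\min(\|a\|_1,\|b\|_1)$, let $\mathrm{OPT}_\kappa$ be the least value of $\langle d_{\mathcal T},\pi\rangle$ over sub-couplings of total mass $\kappa$. It is convex in $\kappa$, and integrality of network flows gives

$$\mathrm{KR}_\lambda=\min_{\kappa\in\{0,\dots,\kappa_0\}}\ \mathrm{OPT}_\kappa+\lambda(\|a\|_1+\|b\|_1-2\kappa).\tag{1}$$

The slopes of $\kappa\mapsto\mathrm{OPT}_\kappa$ are integers in $[0,nU]$. Hence [1] and a binary search over $2\lambda$ compute $\mathrm{OPT}_\kappa$ in $\tilde O(n)$ time.

**Duality.** The cost of transporting $a'$ to $b'$ is the supremum of $\langle f,a'-b'\rangle$ over Lipschitz $f$. This is $+\infty$ if the totals differ. Exchanging the supremum with the minimum over the compact box $0\le a'\le a$, $0\le b'\le b$ gives

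$$\mathrm{GKR}(a,b)=\max_{f\text{ Lipschitz}}\ \sum_v a_v\min(f_v,\lambda_d(v))+b_v\min(-f_v,\lambda_c(v)).\tag{2}$$

For uniform prices, clipping $f$ to $[-\lambda,\lambda]$ decreases no summand, so

$$\mathrm{KR}_\lambda(a,b)=\max\{\langle a-b,f\rangle: f\text{ Lipschitz},\ \|f\|_\infty\le\lambda\}.\tag{3}$$

## 4 Dynamic Unbalanced Optimal Transport

**Problem 1 (dynamic GKR and OPT on tree metrics).** **Input:** A tree, two measures, and either prices or a budget $\kappa$, followed by a sequence of updates. Each update replaces one mass, one price or one edge length by any integer in $[0,U]$, keeping the instance feasible. **Output:** The exact value of GKR or $\mathrm{OPT}_\kappa$ after each update.

**Hypothesis 2 (SETH [16]).** There is no $\delta<1$ such that, for every $k$, a randomized algorithm solves $k$-SAT on $n$ variables in $O(2^{\delta n})$ time.

**Theorem 3.** *Assume SETH. For all $C\ge1$ and $0<\varepsilon<1$ there is a constant $c$ such that none of the following is possible on $n$-node trees with all input numbers at most $n^c$, even with randomization:*

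1. *Maintaining $\mathrm{OPT}_\kappa$ with $O(n^C)$ preprocessing time and $O(n^{1-\varepsilon})$ amortized update time, even if all updates change the same entry of $a$.*
2. *Answering queries $\lambda\mapsto\mathrm{KR}_\lambda(a,b)$ with $O(n^C)$ preprocessing time and $O(n^{1-\varepsilon})$ amortized query time.*
3. *Computing $\mathrm{KR}_\lambda(a,b)$ for $n$ given values of $\lambda$ in $O(n^{2-\varepsilon})$ time.*

Proofs are collected in Appendix A. The idea is that a small tree can compute with the digits of $\lambda$.

A *gadget* $R$ is a rooted tree with integer lengths and signed integer masses $m$, representing $a=[m]_+$ and $b=[-m]_+$. Let $|R|$ be its number of nodes. We say that $R$ *outputs $x$ at $\lambda$* if every $f$ feasible in (3) satisfies

$$\langle m,f\rangle\le \mathrm{KR}_\lambda(R)-|f_{\rm root}-x|.\tag{4}$$

In particular, every optimal $f$ then has $f_{\rm root}=x$. A *zigzag* is a continuous function $\zeta:[-L,L]\to\mathbb R$ with $\zeta(\pm L)=0$ that consists of segments of slope $\pm1$ over intervals of positive integer length.

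**Lemma 4.** *Given a gadget $R$ and a zigzag $\zeta$ with $q$ segments, one can build a gadget $R'$ with $|R'|\le2|R|+q$ and the following property. Whenever $\lambda\ge3L$ and $R$ outputs $x\in[-L,L]$ at $\lambda$, the gadget $R'$ outputs $\zeta(x)$ at $\lambda$. The new edges have length at most $L$, and the largest absolute mass grows from $\mu$ to at most $(q+1)\mu+q$.*

Each application doubles the tree, so we apply the lemma only a constant number of times. This suffices because one zigzag with $n^{\varepsilon}$ segments can read about $\varepsilon\log n$ bits of $\lambda$. The resulting gadget tests whether a vector encoded in $\lambda$ is orthogonal to a stored vector.

This reduction needs $\lambda$ to reach all gadgets at once, and an update of GKR cannot do that. For GKR, a routine reduction gives a weaker bound.

**Proposition 5.** *Under the online matrix-vector (OMv) conjecture [19], dynamic GKR cannot be solved with polynomial preprocessing and $O(n^{1/2-\varepsilon})$ update time for any $\varepsilon>0$, even on a path.*

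## 5 Fast Maintenance of GKR on Tree Metrics

**Summary.** We cut the tree into clusters of size $O(B)$, each with two terminals. A cluster influences the rest of the tree through a convex function of its two terminal potentials. We show that this function can be tabulated in $\tilde O(B^2)$ time, so an update only rebuilds one small table. We then minimize the sum of the $O(n/B)$ tabulated functions in $\tilde O(n/B)$ time, by repeatedly replacing each cluster with a path of two edges.

**Notations for algorithm description.** A *tree energy* is a function

$$H(f)=\sum_v\phi_v(f_v)+\sum_{uv}\psi_{uv}(f_u-f_v)$$

with one term for each node and each edge of a tree. Every term is a finite convex piecewise linear function on $\mathbb R$ that is bounded below, has integer breakpoints, and is integer-valued on $\mathbb Z$. The *size* of $H$ is the total number of segments of its terms.

We may assume that $\mathcal T$ has maximum degree at most three and that $U$ is a power of two (Appendix B). Put $M=2nU$ and

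$$\phi_v(x)=a_v[\lambda_d(v)-x]_++b_v[x+\lambda_c(v)]_+,\qquad \psi_{uv}(x)=M\,[\,|x|-w(uv)]_+ .\tag{5}$$

If $f$ violates the Lipschitz constraint on an edge by $\delta$, shifting one side of that edge by $\delta$ saves $M\delta$ and costs at most $nU\delta$. So all minimizers of this energy are Lipschitz, and (2) becomes

$$\mathrm{GKR}(a,b)=A-\min H,\qquad A:=\langle a,\lambda_d\rangle+\langle b,\lambda_c\rangle.\tag{6}$$

Clipping $f$ to an interval that contains $[-U,U]$ increases none of the terms (5).

Fix $1\le B\le n$. Partition the edges into $O(n/B)$ connected *clusters* of size $O(B)$, each with two distinct *terminals*, such that a node shared by several clusters is a terminal of each (Appendix B). Assign each node term to one cluster containing that node. For a cluster $P$ with energy $H_P$ and terminals $u,v$, define the *two-terminal function*

$$G_P(x,y)=\min\{H_P(f):f_u=x,\ f_v=y\}.$$

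It is finite, convex and piecewise linear. The terminals form a tree, the *skeleton*, with one edge per cluster. For potentials $p$ on the terminals, let $F(p)=\sum_PG_P(p_u,p_v)$. Then $\min F=\min H$.

**Static dynamic programming.** Our subroutine is the known algorithm, stated for potentials.

**Lemma 6 ([1, 3]).** *An integer minimizer of a tree energy of size $S$, described by numbers of $O(\log(nU))$ bits, can be found in $\tilde O(S)$ time.*

**Tabulating a cluster.** With one terminal, the value function has linearly many segments [1]. A second terminal only squares this number. A *piece* is a maximal two-dimensional region on which a function is affine.

**Lemma 7.** *A two-terminal function of a tree energy of size $S$ has at most $S^2$ pieces.*

**Lemma 8.** *For each cluster $P$, one can build in $\tilde O(B^2)$ time a table that evaluates $G_P$ at any integer point of $[-3U,3U]^2$ in $\tilde O(1)$ time.*

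**Combining the tables.** Dynamic programming on the skeleton would still produce functions with $\Theta(n)$ segments. We avoid them by inspecting each table only along three lines, with directions $e_1=(1,0)$, $e_2=(0,1)$ and $e_3=(1,1)$.

**Lemma 9.** *Let $G$ be a two-terminal function and $p\in\mathbb R^2$.*

*(a) For $\theta$ uniform on $[0,1)$, we have $G(p)=\mathbb E\,G(\lfloor p+\theta e_3\rfloor)$. In particular, $G$ is affine on each unit triangle cut out by the lines on which $x$, $y$ or $x-y$ is an integer. Moreover, $G$ is integer-valued on $\mathbb Z^2$.*

*(b) Let $h_i(t)=G(p+te_i)-G(p)$. For $d\in\mathbb R^2$ and $z=\operatorname{median}(0,d_1,d_2)$,*

$$h_1(d_1-z)+h_2(d_2-z)+h_3(z)\le G(p+d)-G(p).$$

Let $p$ be an integer vector of terminal potentials in $[-U,U]$. For each cluster $P$, form the functions $h_{P,i}$ of Lemma 9 at $(p_u,p_v)$. Their slopes lie in $[-8M,8M]$, since degrees are at most three. Let $\hat h_{P,i}$ interpolate $h_{P,i}$ linearly between the points $0,\pm1,\pm2,\pm4,\dots,\pm2U$. Continue it with slope $-8M$ to the left and $8M$ to the right. Define

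$$\Phi_p(d,z)=\sum_{P}\hat h_{P,1}(d_u-z_P)+\hat h_{P,2}(d_v-z_P)+\hat h_{P,3}(z_P).\tag{7}$$

Then $U\Phi_p$ is a tree energy on the skeleton with every edge subdivided once. Its size is $\tilde O(n/B)$, and it can be read off the tables. Minimizing it closes a constant fraction of the optimality gap, however many clusters there are.

**Lemma 10.** *Let $(d,z)$ be an integer minimizer of $\Phi_p$. For $j=0,1,2$, let $p^{(j)}$ be $p+\lfloor(d+j\mathbf 1)/3\rfloor$ clipped to $[-U,U]$. Then*

$$\min_jF(p^{(j)})-\min F\le\tfrac56\,\bigl(F(p)-\min F\bigr).$$

> **Algorithm 1: Update**
>
> 1. Update $A$, and rebuild the table of the cluster that owns the changed term (Lemma 8).
> 2. Set $p\leftarrow0$.
> 3. Repeat $\lfloor\log_{6/5}(2nU^2)\rfloor+1$ times:
>    - Read $\Phi_p$ off the tables.
>    - Find an integer minimizer $(d,z)$ of $\Phi_p$ (Lemma 6).
>    - Replace $p$ by whichever of $p^{(0)},p^{(1)},p^{(2)}$ has the smallest value of $F$.
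> 4. Return $A-F(p)$.

**Theorem 11.** *For every $1\le B\le n$ there is a deterministic data structure with $\tilde O(nB)$ preprocessing time that records an update in $\tilde O(B^2)$ time and reports the exact GKR distance in $\tilde O(n/B)$ time. In particular, dynamic GKR on a tree can be solved with $\tilde O(n^{4/3})$ preprocessing time and $\tilde O(n^{2/3})$ worst-case time per update.*

**Corollary 12.** *On trees with polynomially bounded integer data, the Kantorovich Rubinstein distance can be maintained under mass updates in strongly sublinear time after polynomial preprocessing. Optimal partial transport cannot, unless SETH fails.*

**Optimal potentials.** The final $p$ extends to an optimal solution of (2). Its values on any requested cluster are obtained in $\tilde O(B)$ time by fixing the two terminals and applying Lemma 6.

## 6 Conclusion

The penalized and budgeted forms of unbalanced OT on a tree have the same static complexity up to logarithmic factors. Under SETH, their dynamic complexities differ polynomially: the first admits $\tilde O(n^{2/3})$ update time, and the second admits no polynomial improvement over recomputation. Whether the exponent $2/3$ is optimal remains open.

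## A Proofs

### Proof of Lemma 4

Number the segments of $\zeta$ from left to right, and let $w_1,\dots,w_q$ be the lengths of their intervals. Since $\zeta(\pm L)=0$, the rising intervals have total length $L$, and so do the falling ones.

**Construction.** Take two copies of $R$, with roots $\rho_-$ and $\rho_+$. Multiply the masses of the first by $-(q+1)$ and those of the second by $q+1$. Join the roots by a path directed from $\rho_-$ to $\rho_+$, with one edge of length $w_i$ for each segment $i$. Place the edges of all rising segments before those of all falling segments. The node between these two groups is the root of $R'$.

For each $i$, add mass $i$ at the tail of edge $i$ and mass $-i$ at its head. If $f$ increases by $t_i$ along edge $i$, these masses contribute $-it_i$ to the objective. The bounds on size, lengths and masses follow.

**A candidate optimum.** Let $y_i$ be the length of the part of interval $i$ to the left of $x$. Set $t_i^*=2y_i-w_i\in[-w_i,w_i]$. Since $\sum y_i=x+L$, we have $\sum t_i^*=2x$.

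Let $g$ be optimal for $R$, so that $g_{\rm root}=x$. Define $f^*$ as $-g$ on the first copy, as $g$ on the second, and by the increments $t_i^*$ on the path. On the path, $|f^*|\le|x|+2L\le\lambda$, so $f^*$ is feasible. From $\zeta(x)=\sum_{\rm rising}y_i-\sum_{\rm falling}y_i$ we get

$$f^*_{\rm root}=-x+2\sum_{\rm rising}y_i-L=\zeta(x).$$

**Verification of (4).** Let $f$ be feasible. Put $\delta_\pm=f_{\rho_\pm}-f^*_{\rho_\pm}$ and $\delta_i=t_i-t_i^*$, so that $\sum_i\delta_i=\delta_+-\delta_-$. Let interval $k$ contain $x$. For $i<k$ we have $t_i^*=w_i$ and hence $\delta_i\le0$. For $i>k$ we have $t_i^*=-w_i$ and hence $\delta_i\ge0$. Applying (4) to both copies, with $-f$ on the first, gives

$$\begin{aligned}\langle m,f^*-f\rangle&\ge(q+1)(|\delta_-|+|\delta_+|)+\sum_i(i-k)\delta_i+k(\delta_+-\delta_-)\\&\ge|\delta_-|+|\delta_+|+\sum_{i\ne k}|\delta_i|.\end{aligned}$$

One of the two paths from the root to $\rho_\pm$ avoids edge $k$. So the last expression is at least $|f_{\rm root}-\zeta(x)|$. Thus $f^*$ is optimal and (4) holds. ∎

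### Proof of Theorem 3

We reduce from the orthogonal vectors problem.

**Lemma 13 ([17, 18]).** *Assume SETH. For every $\eta>0$ there is $c_0$ such that no randomized algorithm decides in $O(s^{2-\eta})$ time whether two sets $\mathcal A,\mathcal B$ of $s$ vectors in $\{0,1\}^{\lceil c_0\log s\rceil}$ contain $\alpha\in\mathcal A$ and $\beta\in\mathcal B$ with $\langle\alpha,\beta\rangle=0$.*

**Reading one digit.** Let $K\ge1$ be an integer and $Q$ a positive multiple of $4$. Let $\sigma_0,\dots,\sigma_{K-1}$ be even integers in $[0,Q/2]$, and set $\sigma_j=0$ for all other $j$. Define $\zeta$ on $[-KQ,KQ]$ as follows. On $[jQ,(j+1)Q]$ it starts at $\sigma_j$, rises over a length $(Q+\sigma_{j+1}-\sigma_j)/2\in[Q/4,3Q/4]$, and then falls to $\sigma_{j+1}$. This is a zigzag with $4K$ segments, and

$$\zeta(jQ+y)=y+\sigma_j\qquad(0\le j<K,\ 0\le y\le Q/4).\tag{8}$$

**A gadget for one vector.** Consider vectors in $\{0,1\}^{r\ell}$, where $K:=2^\ell>r\ell$. Split each vector into $r$ blocks of $\ell$ bits, and identify a block with an integer in $[0,K)$. Inner products of blocks refer to their bits. Put

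$$Q_i=(16K)^{r+1-i},\qquad Z=3KQ_1,\qquad\lambda(\alpha)=Z+\sum_{i=1}^r\alpha_iQ_i .$$

Start with a root of mass $-1$, joined by an edge of length $Z$ to a leaf of mass $2$. If $f_{\rm root}=x$, the objective is at most

$$-x+2\min(x+Z,\lambda)=\lambda+Z-|x-(\lambda-Z)|.$$

For $\lambda\ge Z$ the value $\lambda+Z$ is attained, so this gadget outputs $\lambda-Z$.

Fix $\beta$. For $i=1,\dots,r$, apply Lemma 4 with the zigzag given by $Q=Q_i$ and $\sigma_j=4\langle j,\beta_i\rangle$. We claim that the output at $\lambda(\alpha)$ after $i$ steps is

$$x_i=\sum_{j>i}\alpha_jQ_j+4\sum_{j\le i}\langle\alpha_j,\beta_j\rangle .$$

This holds for $i=0$. For $i\ge1$, downward induction from $Q_r=16K$ shows that

$$x_i\le(K-1)\sum_{j>i}Q_j+4K\le Q_i/4.$$

So $x_{i-1}=\alpha_iQ_i+y$ with $y=x_i-4\langle\alpha_i,\beta_i\rangle\in[0,Q_i/4]$. Also $\lambda(\alpha)\ge3KQ_i$. Lemma 4 and (8) therefore prove the claim.

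In particular, $x_r=4\langle\alpha,\beta\rangle$ with $\langle\alpha,\beta\rangle<K$. Apply Lemma 4 once more, with $Q=4$, $\sigma_0=2$ and all other $\sigma_j=0$. The resulting gadget $R_\beta$ does not depend on $\alpha$. At $\lambda(\alpha)$ it outputs $2$ if $\langle\alpha,\beta\rangle=0$, and $0$ otherwise. It has $O(2^rK)$ nodes, and its numbers are bounded by $K^{O(r)}$.

**Many vectors.** Given $N$ vectors $\beta$, join the roots of their gadgets to a new massless node by edges of length $2Z\ge\lambda(\alpha)$. With potential $0$ at the new node, these edges impose no constraint in (3). So the value of this tree $\mathcal T$ at $\lambda(\alpha)$ is the sum of the values of the gadgets.

Let $\mathcal T'$ be the same tree with $1$ added to the signed mass at each gadget root. By (4), this raises the value of each gadget by exactly its output. Therefore

$$\mathrm{KR}_{\lambda(\alpha)}(\mathcal T')-\mathrm{KR}_{\lambda(\alpha)}(\mathcal T)=2\cdot\#\{\beta:\langle\alpha,\beta\rangle=0\}.\tag{9}$$

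**Part 2.** Take $c_0$ from Lemma 13 with $\eta=\min\{\varepsilon/(5C),\varepsilon^2/3\}$. Cover $\mathcal B$ by $O(s/N)$ groups of $N=\lceil s^{1/(2C)}\rceil$ vectors. Let $\ell=\lceil(\varepsilon/2)\log_2N\rceil$, and pad the vectors with zeros to the next multiple $r\ell$ of $\ell$. Then $r=O(1)$, and $K>r\ell$ for large $s$.

Each group yields two trees with $N\le n=O(N^{1+\varepsilon/2})$ nodes. Their total length and total mass are at most $n^c$, where $c$ depends only on $C$ and $\varepsilon$. Preprocessing them takes $O(n^C)=O(s)$ time. Evaluating (9) for all $\alpha\in\mathcal A$ takes $O(sn^{1-\varepsilon})=O(sN^{1-\varepsilon/2})$ time. A randomized data structure is amplified by majority vote over $O(\log s)$ copies. The total time over all groups is

$$\tilde O(s^2N^{-\varepsilon/2})=\tilde O(s^{2-\varepsilon/(4C)}),$$

which contradicts Lemma 13.

**Part 3.** Use one group with $N=s$, and define $\ell$ in the same way. Two calls to the assumed algorithm evaluate (9) for all $\alpha$. They take $O(s^{(1+\varepsilon/2)(2-\varepsilon)})=O(s^{2-\varepsilon^2/2})$ time, again a contradiction.

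**Part 1.** Given a tree with measures $a,b$, let $D$ be its total length. Attach a new node $z$ by an edge of length $D$. Set $b_z=\kappa_0$ and $a_z=\kappa_0-\kappa$, and fix the budget at $\kappa_0$. We claim that the new instance has value $\mathrm{OPT}_\kappa(a,b)$.

For the upper bound, move $\kappa_0-\kappa$ units from $z$ to itself and $\kappa$ units optimally within the old tree. Conversely, suppose a plan moves $\kappa'$ units within the old tree. It must move at least $[\kappa-\kappa']_+$ units between $z$ and the old tree, so its cost is at least $\mathrm{OPT}_{\kappa'}+D[\kappa-\kappa']_+$. This is at least $\mathrm{OPT}_\kappa$, because a plan on the old tree can be scaled down, or extended at a cost of at most $D$ per unit.

Thus one update of $a_z$ reveals $\mathrm{OPT}_\kappa(a,b)$ for any chosen $\kappa$. By (1) and convexity, $O(\log n)$ such updates determine $\mathrm{KR}_\lambda(a,b)$. The updates are determined by the correct answers, so majority voting still applies. The proof of Part 2 absorbs the extra logarithm. ∎

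### Proof of Proposition 5

Under the OMv conjecture, one cannot multiply $N$ online Boolean vectors by a fixed $N\times N$ Boolean matrix $Y$ in $O(N^{3-\varepsilon})$ total time, even after polynomial preprocessing [19].

Take a path with $N^2$ unit edges, indexed by pairs $(i,j)$ in lexicographic order, and let $\lambda=N^2$. If the signed masses sum to zero, (3) gives $\mathrm{KR}_\lambda=\sum|\Pi_{ij}|$, where $\Pi_{ij}$ is the signed mass to the left of edge $(i,j)$. Choose the masses so that $\Pi_{ij}=3j+Y_{ij}+\alpha_i-t$. Changing $t$ or one bit $\alpha_i$ affects only two nodes.

The second difference of $\mathrm{KR}_\lambda$ in $t$ at $t=3j+2$ is twice the number of $i$ with $Y_{ij}=\alpha_i=1$. So $O(N)$ updates compute $\alpha^\top Y$. An update time of $O(n^{1/2-\varepsilon})$ would handle $N$ vectors in $O(N^{3-2\varepsilon})$ time. ∎

### Proof of Lemma 6

We recall the argument of [1, 3]. Root the tree, and let $t_v(x)$ be the least energy of the subtree of $v$ given $f_v=x$. Then

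$$t_v=\phi_v+\sum_{u\text{ child of }v}t_u*\psi_{vu},\tag{10}$$

where $*$ is min-sum convolution and the edge term is written as a function of $f_v-f_u$. A sum merges the breakpoints of its operands. A convolution merges their segments by slope and discards those outside the common range of slopes.

Store the segments in a balanced search tree with lazy slope increments. Either operation then costs $O(\log S)$ per segment of the smaller operand, and merging smaller operands into larger ones takes $O(S\log^2S)$ time in total. To recover a minimizer, minimize the function at the root and undo the operations in reverse order. For each child $u$ of $v$, choose $f_u$ to minimize $t_u(x)+\psi_{vu}(f_v-x)$ by binary search. All breakpoints are integers, so every choice can be integral. ∎

### Proof of Lemma 7

A sum or convolution has no more segments than its operands together. Hence (10) gives the following fact, which also holds if a linear function is added to one term.

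$(\ast)$ In an energy of size at most $S$, the infimum over all variables but one is either identically $-\infty$ or has at most $S$ segments.

Let $v_0,\dots,v_r$ be the path between the terminals. Absorb all subtrees hanging from it into the node terms, which does not increase the size. Build the two-terminal function by starting with $\psi_1(y-x)$ and incorporating $\phi_0,\phi_1,\psi_2,\phi_2,\dots,\psi_r,\phi_r$ in this order. It suffices to show that a term with $q$ segments adds at most $qS$ pieces. This is clear for the first term.

**Node terms.** Let $G'(x,y)=G(x,y)+\phi(y)$; the case of $\phi_0(x)$ is symmetric. The pieces of $G$ are cut by $q-1$ horizontal lines. Distinct pieces whose interiors meet such a line give distinct segments of the restriction of $G$ to that line. Fixing $y$ turns the last edge term into a node term, so by $(\ast)$ this restriction has at most $S$ segments. Each line therefore adds at most $S$ pieces.

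**Edge terms.** Let $G'(x,y)=\min_z G(x,z)+\psi(y-z)$. For a convex function $g$, let $\mathcal M_g(\xi)$ be the set of minimizers of $g-\langle\xi,\cdot\rangle$. The pieces are exactly the two-dimensional sets of this form. Since $(x,z)$ and $y-z$ vary independently,

$$\mathcal M_{G'}(\xi_1,\xi_2)=\mathcal M_G(\xi_1,\xi_2)+\{0\}\times\mathcal M_\psi(\xi_2).$$

Suppose the left side is a piece. If $\xi_2$ is not a slope of $\psi$, then $\mathcal M_\psi(\xi_2)$ is a point, and $G$ already has a piece with gradient $\xi$.

Otherwise $\xi_2$ takes one of $q$ values. The piece projects onto an interval of the $x$-axis with positive length. On that interval, $x\mapsto\inf_y\,(G'(x,y)-\xi_2y)$ is affine with slope $\xi_1$. By $(\ast)$, there are at most $S$ choices of $\xi_1$ for each $\xi_2$. ∎

### Proof of Lemma 8

We use Lemma 9(a), whose proof below is independent. Absorb the hanging subtrees by (10), and assign each node term to one incident edge of the remaining path. Halve this path recursively. We build tables for all resulting subpaths, from the bottom up. Let $G$ be the two-terminal function of a subpath of size $S$, and let $W=[-3U,3U]^2$.

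**Evaluation.** For a single edge, evaluate its at most three terms by binary search. Otherwise

$$G(x,y)=\min_zG_1(x,z)+G_2(z,y),$$

where the two halves are already tabulated. For integer $(x,y)\in W$, rounding and clipping allow us to restrict $z$ to the integers in $[-3U,3U]$. The objective is convex in $z$, so a binary search evaluates $G$ in $\tilde O(1)$ time.

**Finding one piece.** Consider the pieces that meet the interior of $W$. By Lemma 9(a), the part of such a piece in $W$ is a convex union of unit triangles. It is therefore a polygon with at most six sides, determined by the ranges of $x$, $y$ and $x-y$ on it.

Given one unit triangle, three evaluations give the affine function $g$ of its polygon. The polygon is the zero set in $W$ of the nonnegative convex function $G-g$. To test whether a line $x=j$, $y=j$ or $x-y=j$ with $j\in\mathbb Z$ meets it, minimize $G-g$ over the integer points of that line in $W$ by binary search. Outer binary searches on $j$, starting from the triangle, find the three ranges. This takes $\tilde O(1)$ time.

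**Finding all pieces.** Start from any polygon. Whenever a new polygon is found, walk along each of its sides that is not on the boundary of $W$. Take the unit triangle across the first unvisited unit segment, compute its polygon, and skip to the end of the shared boundary. Polygons found earlier are recognized by their gradients. Each pair of adjacent polygons is examined twice. By Lemma 7 and planarity, there are $O(S^2)$ such pairs.

Finally, build a planar point location structure [20]. For $k$ edges it takes $O(k\log k)$ preprocessing time and $O(\log k)$ query time. Store the affine function of each polygon with it. A finished table never consults the tables of the halves, so logarithmic factors do not compound. The recursion has $O(\log(2B))$ levels, and the sizes on each level sum to $O(B)$. The total time is $\tilde O(B^2)$. ∎

### Proof of Lemma 9

Let $H$ be the underlying energy, and let $f$ attain $G(p)$.

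**(a)** For real $s,t$, the variable $\lfloor s+\theta\rfloor-\lfloor t+\theta\rfloor$ lies in $\{\lfloor s-t\rfloor,\lceil s-t\rceil\}$ and has mean $s-t$. Every term of $H$ is affine between consecutive integers, so $H(f)=\mathbb E\,H(\lfloor f+\theta\mathbf 1\rfloor)$. With Jensen's inequality,

$$G(p)=\mathbb E\,H(\lfloor f+\theta\mathbf 1\rfloor)\ge\mathbb E\,G(\lfloor p+\theta e_3\rfloor)\ge G(p).$$

The last expectation is the affine interpolation of $G$ on the unit triangle containing $p$. If $p$ is integral, the same chain shows that an integer vector attains $G(p)$, so $G(p)\in\mathbb Z$.

**(b)** Let $f+\delta$ attain $G(p+d)$. Define

$$\tau_+(t)=\max(t,z)-\max(0,z),\qquad\tau_-(t)=\min(t,z)-\min(0,z).$$

Both maps are nondecreasing and vanish at $0$, and their sum is the identity. Apply them entrywise to write $\delta=\delta^++\delta^-$. Then $\delta^+$ and $\delta^-$ never move the argument of a node term or edge term in opposite directions.

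For a convex function $\chi$ and numbers $t_1,t_2$ with $t_1t_2\ge0$, we have $\chi(s+t_1)+\chi(s+t_2)\le\chi(s)+\chi(s+t_1+t_2)$. Summing over all terms gives

$$G(p+\tau_+(d))+G(p+\tau_-(d))\le H(f+\delta^+)+H(f+\delta^-)\le G(p)+G(p+d).$$

The unordered pair $\tau_+(d),\tau_-(d)$ equals

- $d_1e_1,\ d_2e_2$ if $z=0$;
- $ze_3,\ (d_2-z)e_2$ if $z=d_1$;
- $ze_3,\ (d_1-z)e_1$ if $z=d_2$.

In each case the remaining summand in (b) is $h_i(0)=0$. ∎

### Proof of Lemma 10

Each $\hat h=\hat h_{P,i}$ is convex and vanishes at $0$. By convexity of $h$ and the bound on its slopes, $\hat h\ge h$ on $\mathbb R$. We also have

$$\hat h(t/2)\le h(t)/2\qquad\text{for integers }t\text{ with }|t|\le2U.\tag{11}$$

To see this for $t>0$, choose a power of two $s$ with $t/2\le s\le t$. Convexity gives

$$\frac{\hat h(t/2)}{t/2}\le\frac{\hat h(s)}{s}=\frac{h(s)}{s}\le\frac{h(t)}{t}.$$

The case $t<0$ is symmetric.

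By Lemma 9(a) and clipping, $F$ has an integer minimizer $p^*$ with entries in $[-U,U]$. Let $\Gamma=F(p)-F(p^*)$, $d^*=p^*-p$ and $z_P^*=\operatorname{median}(0,d_u^*,d_v^*)$. The numbers $d^*_u-z^*_P$, $d^*_v-z^*_P$ and $z^*_P$ are integers of absolute value at most $2U$. By (11) and Lemma 9(b),

$$\Phi_p(d,z)\le\Phi_p(d^*/2,z^*/2)\le\tfrac12\bigl(F(p^*)-F(p)\bigr)=-\Gamma/2 .$$

For each cluster, $(d_u,d_v)/3$ is the average of $(d_u-z_P)e_1$, $(d_v-z_P)e_2$ and $z_Pe_3$. Convexity of $G_P$ and $h\le\hat h$ therefore give

$$F(p+d/3)-F(p)\le\tfrac13\Phi_p(d,z)\le-\Gamma/6 .$$

Since $d$ is integral, Lemma 9(a) shows that $F(p+d/3)$ is the average of $F(p+\lfloor(d+j\mathbf 1)/3\rfloor)$ over $j=0,1,2$. Clipping does not increase $F$, and the claim follows. ∎

### Proof of Theorem 11

Preprocessing builds $O(n/B)$ tables in $\tilde O(nB)$ time. An update changes $A$ and one term of (5), which belongs to one cluster. Step 1 of Algorithm 1 thus takes $\tilde O(B^2)$ time.

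We have $0\le\min F\le F(0)\le H(0)\le2nU^2$. By Lemma 10, the loop ends with $F(p)-\min F<1$. Both values are integers, so they are equal, and the output is exact by (6).

Each round makes $\tilde O(n/B)$ table lookups, all at integer points of $[-3U,3U]^2$. It also makes one call to Lemma 6 on an energy of size $\tilde O(n/B)$. Steps 2 to 4 therefore take $\tilde O(n/B)$ time. Choosing $B=\lceil n^{1/3}\rceil$ gives the last claim. ∎

## B Preprocessing for Analysis

Round $U$ up to a power of two. Replace each node of degree greater than three by a path of zero-length edges with one node per neighbor. Keep its masses and prices on one node of this path, and set them to zero on the others. This preserves the GKR distance and increases $n$ by at most a constant factor.

To form the clusters, root the tree and scan it from the bottom up. Mark a node if at least $B$ nodes, itself included, can be reached from it downward through unmarked nodes. This marks at most $n/B$ nodes. Then mark the root and all lowest common ancestors of marked nodes, which keeps the count at $O(n/B)$.

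Put two edges in the same cluster if they are connected through unmarked nodes. Each component of unmarked nodes has fewer than $B$ nodes. It is adjacent to one marked node above it and at most one below, since two below would have their lowest common ancestor inside the component. So each cluster has $O(B)$ edges and one or two marked nodes. Each marked node lies in at most three clusters, so there are $O(n/B)$ clusters. The marked nodes of a cluster are its terminals. If there is only one, any other node of the cluster serves as the second.
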